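# A STUDY OF THE FOLDS IN PRE-VALIDATION

Claude

*Autonomous unpublished manuscript*

The outcome of a pre-validated test depends on how the cases are divided into folds. We ask how far this choice can move the test when the new features are pure noise. For least squares without competing predictors, the most favorable folds recover the re-use statistic asymptotically and never exceed it. One informative competing predictor changes the picture: the largest $t$-statistic grows like $\sqrt n$, with a constant that we identify, while the re-use statistic stays bounded. With three or more folds, the same order is reached by every classifier that treats the two classes symmetrically. The main tool is a finite-sample inequality. Folds that are exactly uniform given the features and the outcome can bias the test in proportion to the number of cases on which two runs disagree.

**1. Introduction.** Consider a study that derives a prognostic rule from gene expression data and asks whether it adds anything to the clinical predictors. In pre-validation (PV), due to Tibshirani and Efron (2002), the cases are divided into $K$ folds and each fold is predicted from the others. The predictions are then entered into an external regression together with the clinical predictors. The aim is to avoid the optimism of the "re-use" method, which enters the in-sample fitted values.

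Höfling and Tibshirani (2008) showed that the resulting $t$-test does not have its nominal level and proposed a permutation test. Their Table 3 displays a second problem. In 100 runs of 10-fold PV on one breast cancer dataset, the analytical $p$-value was below 0.01 in fifteen runs and at least 0.1 in nine. Only the folds changed between runs. What is the most significant result that some division into folds will produce?

A natural guess is that favorable folds can at worst undo pre-validation and return the re-use statistic. We show that this is right for least squares in the absence of clinical predictors. In their presence, which is the situation PV was designed for, it is wrong by a factor of order $\sqrt n$.

Later work has addressed other questions. Shang et al. (2025) extend the null distributions for leave-one-out PV to ridge regression and to dependent feature sets. Du et al. (2026) find the exact worst-case inflation of the standard error of cross-validation, maximizing over rules while the folds stay random. Closest to our question, Ritzwoller and Romano (2023) document that the split can decide significance, note the incentive to search, and propose aggregating over splits. Russo and Zou (2016) give general upper bounds on the bias of such searches. We know of no earlier result on the maximum of the PV statistic over all partitions, or of a lower bound on the effect of the folds that holds for every classifier.

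Section 2 sets out the model. Section 3 treats least squares, first without and then with clinical predictors. Section 4 treats arbitrary classifiers and the permutation test, and Section 5 discusses the results.

**2. Pre-validation with a choice of folds.** We use the null model of Höfling and Tibshirani (2008). The responses $y_1,\dots,y_n$ are i.i.d. $N(0,1)$. There is a fixed number $e$ of clinical predictors
$$Z_{ik}=y_i+\gamma_{ik},$$
with independent errors $\gamma_{ik}\sim N(0,\sigma_k^2)$, $\sigma_k>0$. The $n\times p$ feature matrix $X$ is independent of $(y,Z)$.

Let $n=Ks$ with $K\ge2$. A *partition* $\mathcal F=(F_1,\dots,F_K)$ has $K$ folds of size $s$. It determines the pre-validated predictor $\tilde y=\tilde y(\mathcal F)$. The internal rule is deterministic and is not told how its training cases are divided into folds.

The external model is the linear regression of $y$ on $Z$ and a further predictor $f$. Let $M$ project orthogonally to the columns of $Z$, and $M_+$ orthogonally to those of $(y,Z)$. The $t$-statistic of $f$ is
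$$T(f)=\sqrt{n-e-1}\,\frac{\langle f,My\rangle}{|My|\,|M_+f|}.\tag{1}$$
Our main object is
$$T^*=\max_{\mathcal F}T(\tilde y(\mathcal F)).$$

For $e\ge1$, let $\beta$ be the population coefficient of $y$ on $Z$. Let $R\in(0,1)$ be the multiple correlation and put $\sigma^2=1-R^2$. The entries of $\beta$ sum to $R^2$, so
$$\varepsilon:=y-Z\beta=\sigma(\sigma y+Rw),\qquad w=-\gamma\beta/(\sigma R).$$
Here $w\sim N(0,I_n)$ is independent of $(X,y)$. It is the standardized error of the clinical predictors, and equals $(y-Z)/\sigma_1$ when $e=1$. Since $My=M\varepsilon$ and $|\varepsilon-M\varepsilon|^2\sim\sigma^2\chi^2_e$, we have, uniformly in $f$,
$$T(f)=(1+o_P(1))\,\frac{\sigma\langle f,y\rangle+R\langle f,w\rangle+O_P(1)|f|}{|M_+f|}.\tag{2}$$
The internal rule never sees $w$, but a person choosing the folds may use it.

**3. Analytical results for least squares.** In this section $K$ and $p$ are fixed, the entries of $X$ are i.i.d. $N(0,1)$, and the internal model is least squares. With $H=X(X^TX)^{-1}X^T$, the re-use statistic is $T(Hy)$.

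3.1. *No clinical predictors.* For leave-one-out PV, Höfling and Tibshirani obtained the limit $(C-p)/\sqrt C$ with $C\sim\chi_p^2$. The best folds remove exactly the correction $-p$.

THEOREM 1. *Let $e=0$. Then $T^*\le T(Hy)$ almost surely whenever $n-s\ge p$. As $n\to\infty$,*
$$T^*-T(Hy)\xrightarrow{P}0\qquad\text{and}\qquad T^*\xrightarrow{d}\sqrt C.$$

PROOF. See Appendix A.1. □

3.2. *Clinical predictors related to the response.* When $e\ge1$, formula (2) shows that the re-use statistic is still $O_P(1)$. To describe $T^*$, take independent $x\sim N(0,I_p)$ and $u\sim N(0,1)$, and define
$$c=c(K,p)=\sup\frac{E[u\,x^Tb_L]}{\{E(x^Tb_L)^2\}^{1/2}}.$$
The supremum is over vectors $b_1,\dots,b_K$, not all zero, and labels $L$ that are uniform on $\{1,\dots,K\}$ but may depend on $(x,u)$. Thus $c$ measures how well $K$ regressions on groups of equal size can fit pure noise.

THEOREM 2. *Let $e\ge1$. Then $0<c<1$ and*
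$$\frac{T^*}{\sqrt n}\xrightarrow{P}\frac{Rc}{\sqrt{1-c^2}}.$$
*For every $p$, we have $c(2,p)=2/\pi$, and $c(K,p)\to1$ as $K\to\infty$.*

PROOF. See Appendix A.2. □

For example, with one noise gene, two folds and $R^2=1/2$, the limit is about $0.58$.

The idea is easily seen in this example. Put the cases with $x_iw_i>0$ in one fold and the rest in the other. Both fitted slopes are of order $n^{-1/2}$, so exchanging a vanishing fraction of the cases can make them equal and opposite, with the signs we prefer. The $t$-statistic ignores the scale of $\tilde y$, which now has correlation about $2/\pi$ with $w$.

**4. Analytical results for arbitrary classifiers.** We now allow any $p$, any distribution of $X$ and any internal rule with predictions in $\{-1,1\}$. The rule may include gene selection and tuning. Throughout, $e\ge1$.

The proof of Theorem 4 shows that the denominator in (2) is of order $\sqrt n$ for all such predictions, so the numerator decides the matter. The relevant quantity is
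$$D=E\big[\#\{i:\tilde y_i(\mathcal F)\ne\tilde y_i(\mathcal F')\}\,\big|\,X,y\big],$$
where $\mathcal F$ and $\mathcal F'$ are independent uniform partitions. It can be estimated without bias by running PV twice.

4.1. *Folds that look random.* Call a randomized way of choosing $\mathcal F$ from $(X,y,Z)$ *camouflaged* if $\mathcal F$ is uniform given $(X,y)$. The features, outcomes, folds and predictions then have exactly the joint distribution that they have with random folds. No check based on them alone can tell the difference.

Let $B$ be the supremum of $E[\langle\tilde y,w\rangle\mid X,y]$ over camouflaged choices. Such choices leave the distribution of the first term in the numerator of (2) unchanged. They can move the mean of the second term from zero up to $RB$.

THEOREM 3. *For every $K\ge3$, every fold size, every classifier and every $(X,y)$,*
$$\frac D{53}\le B\le D\sqrt{8\log(n/D)},$$
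*where the right side is zero if $D=0$.*

PROOF. See Appendix A.3. □

Up to the logarithm, the attainable bias on the scale of the $t$-statistic is therefore of order $RD/\sqrt n$. It diverges once two runs disagree on many more than $\sqrt n$ cases.

The difficulty in the lower bound is that moving one case refits the rule, which may change many other predictions in an arbitrary way. The proof uses only one fact: two partitions that share a fold give the same predictions on it.

4.2. *The best of $N$ runs.* Call a classifier *odd* if reversing the signs of all training responses reverses its predictions. Barring ties, examples include the sign of a least squares, ridge or lasso fit, with or without screening by absolute correlation. Let $T_N$ be the largest $t$-statistic from $N$ independent uniform partitions of the same data.

THEOREM 4. *Fix $K\ge3$ and let the classifier be odd. The classifier, $p$ and the distribution of $X$ may change with $n$. If $N\to\infty$ with $\log N\le n$, then*
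$$\frac{T_N}{\sqrt{\log N}}\qquad\text{and}\qquad\frac{T^*}{\sqrt n}$$
*are positive and bounded away from zero and infinity in probability.*

PROOF. See Appendix A.4. □

In Theorem 1, rerunning PV stops paying once the re-use statistic is reached. Here it keeps paying for exponentially many runs.

Suppose that the selected statistic is referred to the permutation test, with the rows of $X$ permuted and one fresh random partition drawn each time. Each reference statistic is $O_P(1)$, by (2) and by (6) and (7) below. Hence the type I error of the permutation test tends to one, as does that of the analytical test.

4.3. *The role of the assumptions.* Both theorems fail for $K=2$. Let $s$ be odd and predict the product of the signs of the training responses. With probability $1/2$ the product of all $n$ signs is positive. On that event $\tilde y=\pm(1,\dots,1)$ for every partition, so $T^*=O_P(1)$ and $B\le\sqrt n$. Yet $D\sim n/2$ if exactly two responses are negative.

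Theorem 4 also fails for $e=0$. Predict the sign of the sum of the training responses. If $S_k$ are the fold sums and $S$ is their total, then
$$\langle\tilde y,y\rangle=\sum_k S_k\operatorname{sign}(S-S_k)\le|S|.$$
So $T^*$ is bounded above in probability.

**5. Discussion.** Keeping each response out of its own prediction is not enough to make pre-validation fair. The partition carries information of order $n$ bits, and the variation among the fold models passes it into the external regression. With clinical predictors present, this can do far more harm than re-use.

The folds should therefore be fixed before the data are examined. By Theorem 3, checking them afterward against the genes and outcomes is no substitute. If a search over folds has taken place, repeating the entire search within every permutation restores the exactness of the permutation test.

These are worst-case results for a linear external model, and the numerical constant in Theorem 3 is not optimized. Its construction averages over all partitions and is not claimed to be efficient. We have not determined $c(K,p)$ in closed form for $K\ge3$.

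## APPENDIX: PROOFS

**A.1. Least squares without clinical predictors.** Subscripts $k$ and $-k$ on data refer to the cases inside and outside $F_k$. Let $\hat b$ be the full least squares coefficient and $\hat b_{-k}$ the coefficient fitted without $F_k$.

LEMMA A1. *For every partition, $\langle\tilde y,y\rangle\le|\tilde y|\,|Hy|$.*

PROOF. Put $r=y-Hy$, $d_k=X_k^Tr_k$ and $A_k=X_{-k}^TX_{-k}$. The normal equations give $\sum_kd_k=0$, and hence $\hat b_{-k}=\hat b-A_k^{-1}d_k$. Therefore
$$\langle\tilde y,r\rangle=\sum_kd_k^T\hat b_{-k}=-\sum_kd_k^TA_k^{-1}d_k\le0.$$
So $\langle\tilde y,y\rangle\le\langle\tilde y,Hy\rangle$. □

A *fractional partition* is a nonnegative $n\times K$ matrix $(t_{ik})$ with row sums 1 and column sums $s$. The next lemma is a standard rounding argument in the manner of Beck and Fiala (1981).

LEMMA A2. *Given a fractional partition and $\phi_1,\dots,\phi_n\in\mathbb R^d$, there is a partition such that, for all $k$,*
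$$\Big|\sum_{i\in F_k}\phi_i-\sum_it_{ik}\phi_i\Big|\le K(d+1)\max_i|\phi_i|.$$

PROOF. The fractional partitions with the given values of $\sum_it_{ik}\phi_i$ form a polytope, defined by nonnegativity and $n+K(d+1)$ equations. A vertex has at most that many nonzero entries, so at most $K(d+1)$ of its rows are not unit vectors. Assign the other cases as the vertex prescribes, and fill the remaining places arbitrarily. □

PROOF OF THEOREM 1. For $e=0$, the statistic $T(f)$ is increasing in $\langle f,y\rangle/|f|$. Lemma A1 thus gives $T^*\le T(Hy)$. Also
$$T(Hy)=\sqrt{n-1}\,\frac{|Hy|}{|y-Hy|}\xrightarrow{d}\sqrt C.$$

Apply Lemma A2 with $t_{ik}=1/K$ and $\phi_i=(x_ix_i^T,x_iy_i)$. The rounding error is $O_P(\log n)$. The resulting partition has
$$X_k^Ty_k=O_P(\sqrt n),\qquad \hat b_{-k}-\hat b=O_P(n^{-1}\log n).$$
Both $|\tilde y-Hy|$ and $\langle\tilde y-Hy,y\rangle$ are therefore $o_P(1)$. Since $|M_+Hy|^2\xrightarrow{d}C$, formula (1) gives $T(\tilde y)-T(Hy)\xrightarrow{P}0$. □

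**A.2. Least squares with clinical predictors.** A linear transformation of the errors $\gamma$ gives an $n\times(e+1)$ matrix $U=(y,w,\dots)$ with i.i.d. standard normal entries and the same column space as $(y,Z)$. Uniformly in $f$,
$$|M_+f|^2=|f|^2-(1+o_P(1))\,|U^Tf|^2/n.\tag{3}$$

Let $\xi_i$ be row $i$ of $(X,U)$. The empirical distribution of these rows converges to the standard normal in quadratic Wasserstein distance. Given the data, we can therefore couple a uniform index $J$ with a standard normal vector $\xi^*=(x^*,y^*,w^*,\dots)$ so that
$$E^*|\xi_J-\xi^*|^2=\delta_n^2,\qquad\delta_n\xrightarrow{P}0.$$

PROOF OF THEOREM 2. *The constant.* Optimizing the common scale of the $b_k$ shows that $1-c^2=\inf E(u-x^Tb_L)^2$. Each event $|u-x^Tb_k|\le1/(2K)$ has probability at most $1/(2K)$, so $1-c^2\ge1/(8K^2)$.

Let $v$ be the first coordinate vector. Label by the $K$ quantile intervals of $x_1u$, with $b_k=v$ on the top interval and zero elsewhere. This shows $c>0$.

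Next label by the quantile intervals of $u/x_1$. Let $b_k$ be $v$ times the point of the closed $k$th interval nearest zero. Then $|x^Tb_L|\le|u|$, and $x^Tb_L\to u$ as $K\to\infty$. Dominated convergence gives $c\to1$.

For $K=2$, labeling by the sign of $x_1u$ with $b_k=\pm v$ gives $c\ge2/\pi$. Conversely, put $V_1=u-x^T(b_1+b_2)/2$ and $V_2=x^T(b_1-b_2)/2$. We may assume $b_1\ne b_2$. Their correlation $\rho$ satisfies $(1-\rho^2)EV_1^2\ge1$, and
$$E\min_k(u-x^Tb_k)^2=E(|V_1|-|V_2|)^2\ge(1-\psi^2)EV_1^2.$$
Here
$$\psi=\frac2\pi\left(\sqrt{1-\rho^2}+\rho\arcsin\rho\right)$$
is the expected absolute product of two standard normals with correlation $\rho$. It is a power series in $\rho^2$ with nonnegative coefficients, so $\psi^2$ is convex in $\rho^2$. Hence $1-\psi^2\ge(1-4/\pi^2)(1-\rho^2)$, which gives $c\le2/\pi$.

*Upper bound.* Fix a partition and rescale its $K$ fitted coefficients to vectors $b_k$ with $\max_k|b_k|=1$. Rescale $\tilde y$ accordingly. Let $L$ be the fold of $J$ and put $g=x^{*T}b_L$.

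Then $E^*(\tilde y_J-g)^2\le\delta_n^2$. Also $E^*g^2$ is at most $K$, and it is bounded below by a positive constant depending only on $K$. Indeed, $g$ agrees with a standard normal variable on an event of probability $1/K$.

Every unit linear combination of $(y^*,w^*,\dots)$ is standard normal and independent of $x^*$. By the definition of $c$, uniformly over partitions,
$$|U^T\tilde y|\le(c+o_P(1))\sqrt n\,|\tilde y|.$$
This bounds $\langle\tilde y,w\rangle$ from above and, through (3), bounds $|M_+\tilde y|$ from below. Lemma A1 gives $\langle\tilde y,y\rangle\le O_P(1)|\tilde y|$. Inserting the three bounds in (2) proves the upper bound.

*Lower bound.* Choose $b_k$ and $L$ attaining a value $c'$ arbitrarily close to $c$. Put
$$t_k(x,u)=P(L=k\mid x,u),\qquad\Gamma_k=E[t_k\,xx^T],\qquad m=\sum_k(I-\Gamma_k)b_k.$$
By replacing $L$ with an independent uniform label with small probability, we may assume that all $t_k$ exceed a positive constant. Each $I-\Gamma_k$ is then invertible. By perturbing $b_1$, we may also assume $m\ne0$.

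An orthogonal transformation of the features changes neither the predictions nor $\delta_n$. After such a transformation, depending on the data,
$$(K-1)X^Ty=\lambda nm,$$
where $\lambda>0$ is of exact order $n^{-1/2}$ in probability.

The numbers $t_{ik}=E^*[t_k(x^*,w^*)\mid J=i]$ form a fractional partition with entries bounded away from zero. For every quadratic polynomial $\phi$,
$$\frac1n\sum_it_{ik}\phi(\xi_i)=E^*[t_k(x^*,w^*)\phi(\xi^*)]+o_P(1).\tag{4}$$
In particular $S_k:=\sum_it_{ik}x_iy_i=o_P(n)$. We adjust these sums to the targets
$$S_k^\circ=X^Ty-\lambda n(I-\Gamma_k)b_k,$$
which satisfy $\sum_kS_k^\circ=X^Ty=\sum_kS_k$.

Define column vectors $g_i=(1,x_iy_i)$ and $h_i=(1,x_iy_i/|x_iy_i|)$. The matrix $A=n^{-1}\sum_ig_ih_i^T$ converges to $\operatorname{diag}(1,aI_p)$ for some $a>0$. This limit is unaffected by the orthogonal transformation. Put
$$\alpha_k=(nA)^{-1}(0,\,S_k^\circ-S_k).$$
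Then $\alpha_k=o_P(1)$ and $\sum_k\alpha_k=0$. With probability tending to one, $t_{ik}+h_i^T\alpha_k$ is thus a fractional partition. It meets the targets exactly and still satisfies (4).

Round it by Lemma A2 with $\phi_i=\xi_i\xi_i^T$. The error is $O_P(\log n)=o_P(\lambda n)$, so
$$X_{-k}^TX_{-k}=n\{I-\Gamma_k+o_P(1)\},\qquad X_{-k}^Ty_{-k}=\lambda n\{(I-\Gamma_k)b_k+o_P(1)\}.$$
Hence $\hat b_{-k}=\lambda(b_k+o_P(1))$. By (4),
$$\frac{U^T\tilde y}{\sqrt n\,|\tilde y|}\xrightarrow{P}(0,c',0,\dots,0)^T.$$
Formulas (2) and (3) give $T(\tilde y)/\sqrt n\xrightarrow{P}Rc'/\sqrt{1-c'^2}$. Now let $c'\to c$. □

**A.3. Camouflaged folds.** The variance of a vector means the sum of the variances of its entries, and $\mathcal I$ denotes mutual information. We use the entropy inequality
$$E_Qg\le\mathrm{KL}(Q\|P)+\log E_P\exp g.\tag{5}$$
The first lemma uses the projection method of Carlen, Carvalho and Loss (2003).

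LEMMA A3. *Let $f$ be a function of a uniform partition that is invariant under relabeling the folds. For $j\le K-2$,*
$$E\operatorname{Var}(f\mid F_1,\dots,F_j)\ge\frac{K-1-j}{K-1}\operatorname{Var}f.$$

PROOF. We may take $f$ real and centered. By symmetry, $E[f\mid F_k]=g(F_k)$ for a single function $g$.

The Markov operator that moves an $s$-set to a uniform disjoint $s$-set has eigenvalues
$$(-1)^l\prod_{i=0}^{l-1}\frac{s-i}{n-s-i},\qquad l=0,\dots,s,$$
with $l=0$ belonging to the constants [Lovász (1979)]. The others are at most $(K-1)^{-2}$. Consequently
$$E\Big(\sum_kg(F_k)\Big)^2\le\frac{K^2}{K-1}Eg^2.$$
Apply Cauchy–Schwarz to $KEg^2=E[f\sum_kg(F_k)]$. This gives $Eg^2\le Ef^2/(K-1)$, which is the case $j=1$. Now condition on $F_1$ and repeat with $K-1$ folds, and so on. The factors telescope. □

The next lemma is the main step. Its coupling resembles posterior matching [Shayevitz and Feder (2011)]. The passage from agreement on a random subset to global agreement is an idea from direct product testing [see Dinur and Steurer (2014)].

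LEMMA A4. *Fix $(X,y)$, $K\ge3$ and $0<\tau\le1/2$, and write $f=\tilde y(\mathcal F)$. There are a number $G\ge D/21$ and a coupling of a uniform $\mathcal F$ with $w\sim N(0,I_n)$ such that*
$$E\langle f,w\rangle=\sqrt{2/\pi}\,\tau G,\qquad\mathcal I(\mathcal F;w)\le\tau^2G.$$

PROOF. *The coupling.* Draw $\mathcal F$ uniformly. Then draw signs $\eta_1,\dots,\eta_n$ in turn, with
$$P(\eta_i=\pm1\mid\mathcal F,\eta_{<i})=\frac{1\pm\tau(f_i-m_i)}2,\qquad m_i=E[f_i\mid\eta_{<i}].$$
Averaging over $\mathcal F$ given $\eta_{<i}$ shows that the signs are independent and uniform.

Put $G=\sum_iE(f_i-m_i)^2$. Then $E\langle f,\eta\rangle=\tau G$. A sign with mean $z$ has divergence at most $z^2$ from a uniform sign, so the chain rule gives $\mathcal I(\mathcal F;\eta)\le\tau^2G$. Let $w_i$ be $\eta_i$ times an independent half-normal variable. Both displayed properties follow, and it remains to bound $G$ from below.

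*Two overlapping partitions.* Let $\mu=E[f\mid\eta]$, so that $E|f-\mu|^2\le G$. Put $j=\lfloor(K-1)/2\rfloor$ and $\theta=j/K\ge1/4$.

Obtain $\mathcal F'$ by keeping $F_1,\dots,F_j$ and redrawing the other folds uniformly. Generate $f',\eta',\mu'$ from $\mathcal F'$ in the same way, using fresh randomness. Since $\operatorname{Var}f=2D$, Lemma A3 gives
$$E|f-f'|^2=2E\operatorname{Var}(f\mid F_1,\dots,F_j)\ge2D.$$

Let $W=F_1\cup\dots\cup F_j$ and $a_i=(\mu_i-\mu_i')^2/4\in[0,1]$. By symmetry among the folds, $E\sum_{i\in W}(f_i-\mu_i)^2\le\theta G$, and likewise for the primed quantities. Since $f=f'$ on $W$,
$$E\sum_{i\in W}a_i\le\theta G.$$

*From $W$ to all cases.* Given the two partitions, $\eta$ and $\eta'$ are independent and each depends only on its own partition. Hence
$$\mathcal I(W;\eta,\eta')\le\mathcal I(\mathcal F;\eta)+\mathcal I(\mathcal F';\eta')\le G/2.$$
For fixed $a\in[0,1]^n$ and a uniform set $W$ of size $\theta n$, Maclaurin's inequality and $1-\exp(-a_i)\ge0.632a_i$ give
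$$E\exp\Big(-\sum_{i\in W}a_i\Big)\le\Big(\frac1n\sum_i\exp(-a_i)\Big)^{\theta n}\le\exp\Big(-0.632\,\theta\sum_ia_i\Big).$$
Apply (5) to the law of $W$ given $(\eta,\eta')$, with $P$ uniform, and average. This yields
$$0.632\,\theta\,E\sum_ia_i\le\theta G+G/2.$$
Thus $E|\mu-\mu'|^2\le19G$. The triangle inequality in $L^2$ now gives $\sqrt{2D}\le(2+\sqrt{19})\sqrt G$, so $G\ge D/21$. □

PROOF OF THEOREM 3. Take $\tau=1/2$ in Lemma A4 and draw $\mathcal F$ from its conditional law given the observed $w$. Since $w$ is standard normal and independent of $(X,y)$, this choice is camouflaged. Therefore $B\ge\sqrt{2/\pi}\,D/42\ge D/53$.

For the upper bound, condition on $(X,y)$. Let $q_i\le1/2$ be the probability of the less likely value of $\tilde y_i$. It is the same for all camouflaged choices. Jensen's inequality and the normal moment generating function give $|E[w_i1_A]|\le q\sqrt{2\log(1/q)}$ for any event $A$ of probability $q$. Hence
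$$B\le\sum_iq_i\sqrt{8\log(1/q_i)}.$$
The summand is concave and increasing on $[0,1/2]$, and
$$\sum_iq_i\le\sum_i2q_i(1-q_i)=D\le n/2.$$
The bound follows. □

**A.4. The best of $N$ runs.** We first show that an odd classifier cannot be stable on noise.

LEMMA A5. *For fixed $K$, an odd classifier and $0<\delta<1/2$,*
$$\limsup_nP(D<\delta n/2)\le4\delta^{1/(4K)}.$$

PROOF. We use reverse hypercontractivity [Mossel et al. (2006)]. If $\omega,\omega'$ are uniform sign vectors whose coordinate pairs are independent with correlation $\rho\in[0,1)$, and $A,A'$ both have probability $a$, then
$$P(\omega\in A,\ \omega'\in A')\ge a^{2/(1-\rho)}.$$

Condition on $X$ and on the absolute responses. Fix $i$, and let $\omega$ collect the signs of the other responses. Let $q(\omega)$ be the probability that $\tilde y_i=1$ under a uniform partition. Oddness gives $q(-\omega)=1-q(\omega)$. So $A=\{q\ge1-\delta\}$ and $A'=\{q\le\delta\}$ have a common probability $a\le1/2$.

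Include each index other than $i$ in a set $V$ independently with probability $1/(2K)$. Obtain $\omega'$ by redrawing the signs in $V$. If $|V|<s$, extend $V\cup\{i\}$ uniformly to an $s$-set $F$. Otherwise, which has probability $o(1)$, draw $F\ni i$ uniformly.

Then $F$ is uniform among the $s$-sets containing $i$, and it is independent of each of $\omega$ and $\omega'$ separately. When $|V|<s$, the two sign vectors give the same prediction for $i$ with test fold $F$. On $\{\omega\in A,\omega'\in A'\}$, that prediction must be the unlikely one for either $\omega$ or $\omega'$. Hence
$$a^{4K}\le P(\omega\in A,\omega'\in A')\le2\delta a+o(1)\le\delta+o(1).$$

Thus $\min(q,1-q)\le\delta$ has probability at most $2\delta^{1/(4K)}+o(1)$. By Markov's inequality, it holds for more than half the cases with probability at most $4\delta^{1/(4K)}+o(1)$. Each remaining case contributes at least $\delta$ to $D$. □

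PROOF OF THEOREM 4. By the uniform law of large numbers, $n^{-1}\|Ua\|_1\to\sqrt{2/\pi}$ uniformly over unit vectors $a$. So (3) gives, with probability tending to one,
$$n/3\le|M_+f|^2\le n\qquad\text{for all }f\in\{-1,1\}^n.\tag{6}$$

Put $h(\mathcal F)=\sigma\langle\tilde y,y\rangle+R\langle\tilde y,w\rangle=\langle\tilde y,\varepsilon\rangle/\sigma$. For a fixed partition, each fold contributes an $N(0,s)$ variable to $h$, because its residuals are independent of its predictions. Hölder's inequality gives
$$E\exp(\lambda h)\le\exp(\lambda^2Kn/2)\qquad\text{for all }\lambda.\tag{7}$$

*Upper bounds.* By (7), the largest $h$ in $N$ runs exceeds $2\sqrt{Kn\log N}$ with probability at most $1/N$. With (2) and (6), this bounds $T_N$. By (1) and (6), $T^*\le\sqrt{3n}$ with probability tending to one.

*Lower bounds.* Let $E_{\mathcal F}$ average over partitions with the data fixed, and set
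$$\lambda=\sqrt{\frac{\log N}{4Kn}},\qquad\Lambda=\log E_{\mathcal F}\exp(\lambda h).$$
Given $(X,y)$, use Lemma A4 with $\tau=\lambda R/\sqrt{2\pi}\le1/2$. Apply (5) to the law of $\mathcal F$ given $w$, and average over $w$:
$$\begin{aligned}E[\Lambda\mid X,y]&\ge\lambda\sigma E_{\mathcal F}\langle\tilde y,y\rangle+\big(\lambda R\sqrt{2/\pi}\,\tau-\tau^2\big)G\\&\ge\lambda\sigma E_{\mathcal F}\langle\tilde y,y\rangle+\lambda^2R^2D/132.\end{aligned}$$

The variable $\langle\tilde y,y\rangle$ is also a sum of $K$ variables with law $N(0,s)$. So $E_{\mathcal F}\langle\tilde y,y\rangle$ has second moment at most $Kn$. Moreover $\Lambda$ is $\lambda\sqrt n$-Lipschitz in $w$, so its conditional variance is at most $\lambda^2n$ by the Gaussian Poincaré inequality. Therefore
$$\Lambda\ge\lambda^2R^2D/132-O_P(\lambda\sqrt n).$$
Since $\lambda\sqrt n\to\infty$, Lemma A5 shows that $\Lambda/(\lambda^2n)$ is positive and bounded away from zero in probability.

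By (7) and Markov's inequality, $E_{\mathcal F}\exp(2\lambda h)\le N^{3/4}$ with probability tending to one. When also $\Lambda\ge0$, the Paley–Zygmund inequality shows that a fraction at least $N^{-3/4}/4$ of all partitions satisfy
$$h\ge(\Lambda-\log2)/\lambda.$$
All $N$ runs miss these partitions with probability at most $\exp(-N^{1/4}/4)$. The right side is at least of order $\lambda n$, that is, of order $\sqrt{n\log N}$. Formulas (2) and (6) give the lower bound for $T_N$. Taking $N=\lfloor\exp n\rfloor$ and using $T^*\ge T_N$ completes the proof. □
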